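\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\riesz}{\mathcal{R}}
\newcommand{\Lin}{\mathcal{L}(X,X^*)}
\newcommand{\norm}[2]{\|#1\|_{#2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\title{Inexact Proximal Newton methods with an explicit\\ Newton derivative from $L^2$ to $L^2$}
\author{Claude}
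\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local convergence theorem of Pötzl, Schiela and Jaap for inexact Proximal Newton methods rests on semi-smoothness. For lack of a norm gap it does not cover energies with a kink in the gradient variable, among them their own model problem. We construct an explicit Newton derivative from $L^2$ to $L^2$ for such energies, valid at solutions with piecewise smooth gradient and regular interfaces. With this second order form, and with no other change to the iteration, the method converges superlinearly in the energy norm. Its order is optimal among all coefficient fields computed from the current gradient. We also determine the best possible contraction factor in terms of damping and inexactness. It does not involve the condition number.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper sharpens and extends the local convergence theory of the inexact Proximal Newton method of Pötzl, Schiela and Jaap \cite{PSJinexact}, which builds on \cite{PSJexact}. The method addresses the composite problem
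\begin{align}\label{eq:prob}
\min_{x\in X}F(x)\coloneqq f(x)+g(x)
\end{align}
in a real Hilbert space $X$, with differentiable $f$ and non-smooth $g$. Given an iterate $x$, a symmetric bilinear form $H_x\in\Lin$ and a damping parameter $\omega\ge0$, the exact update step is
\begin{align}\label{eq:step}
\Delta x(\omega)\coloneqq\argmin_{\delta x\in X}\ f'(x)\delta x+\frac12H_x(\delta x,\delta x)+\frac\omega2\norm{\delta x}{X}^2+g(x+\delta x).
\end{align}
The next iterate is $x+\Delta s(\omega)$, where $\Delta s(\omega)$ is any element with
\begin{align}\label{eq:relerror}
\norm{\Delta s(\omega)-\Delta x(\omega)}{X}\le\eta\norm{\Delta x(\omega)}{X}
\end{align}
for a forcing term $\eta\ge0$. Suppose that the undamped subproblems are $\kappa$-strongly convex near a solution $x_*$, and that $H_x$ is a Newton derivative of $f'$ at $x_*$, i.e.,
\begin{align}\label{eq:semismooth}
\norm{f'(x)-f'(x_*)-H_x(x-x_*)}{X^*}=o\big(\norm{x-x_*}{X}\big).
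\end{align}
Then, by \cite[Theorem~3.2]{PSJinexact}, one step multiplies the error asymptotically by at most
\begin{align}\label{eq:oldfactor}
\frac{\big(\omega+\norm{H_x}{\Lin}+\kappa_2\big)\eta+\omega}{\omega+\kappa},
\end{align}
where $\kappa_2$ is the convexity modulus of $g$. In particular, convergence is superlinear if $\omega,\eta\to0$.

Later work in Hilbert spaces has mainly relaxed the convexity requirement. In \cite{LeAP,Lazy} global rates and superlinear convergence are obtained under a Polyak--{\L}ojasiewicz inequality, with semi-smoothness and further conditions for the fast rate. In \cite{LeeWright} a Hölderian error bound is combined with a Hessian that is at least uniformly continuous.

These results do not reach a basic class of problems in Sobolev spaces, namely $f(u)=\int W(\nabla u)$ on $H^1$ with piecewise smooth $W'$. Superposition operators are semi-smooth from $L^q$ to $L^2$ for $q>2$, cf.\ \cite{HIK,Ulbrich,Schiela}, but the pointwise derivative fails for $q=2$, cf.\ \cite[Proposition~4.1]{HIK}. For this reason the model problem in \cite[Section~6]{PSJinexact} lies outside the theory of that paper, as its authors point out. In elastoplasticity, superlinear convergence is known after discretization \cite{GruberValdman,SauterWieners}, and in function space under additional integrability assumptions on the iteration \cite{GruberValdman}. The classical remedy is a smoothing step that maps each iterate to a better space \cite{Ulbrich}, and it has to be supplied by the structure of the problem. Every Lipschitz map does have a Newton derivative at a given point \cite{CNQ}, but that derivative is built from the point itself. Bartels and Kaltenbach \cite[Section~1.3]{BartelsKaltenbach} have recently singled out the norm gap as the obstacle to finding one that can be evaluated without knowing the solution.

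We make three contributions. First, we construct such a derivative for all piecewise smooth laws $W$, at solutions that are regular in the sense of Definition~\ref{def:regular}. It is given by a bounded symmetric coefficient field, obtained from local averages of the current gradient. The iteration remains exactly \eqref{eq:step}--\eqref{eq:relerror}. Iterates are neither smoothed nor corrected, no auxiliary problem is solved, and $g$ needs no local structure. The initial error and the errors of the inner solver are arbitrary elements of $X$. Second, we obtain the order of convergence $1+\nu$ with $\nu$ from \eqref{eq:nu}, together with a matching lower bound. Third, we replace \eqref{eq:oldfactor} by the best possible factor \eqref{eq:q}. This last improvement holds under the hypotheses of \cite[Theorem~3.2]{PSJinexact} alone.

Several tools come from elsewhere. One-sided extrapolation towards a kink is the idea of Harten's subcell resolution \cite{Harten}. Our comparison of consecutive scales is in the spirit of Lepski's method \cite{Lepski}. Conditions on the measure of the set where the solution is close to a kink are common for semi-smooth Newton methods \cite{Ulbrich,Schiela}. They also occur, together with lower bounds by small bumps, in statistical classification \cite{AudibertTsybakov}. The contraction factor is derived from the resolvent inequality of proximal point theory, cf.\ \cite{Rockafellar} and, for tight factors of relaxed exact steps, \cite{GuYang}.

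We now fix the standing assumptions. The Riesz map of $X$ is denoted by $\riesz$. The function $g\colon X\to\RR\cup\{\infty\}$ is proper and lower semi-continuous, and $g-\frac{\kappa_2}{2}\norm{\cdot}{X}^2$ is convex for some $\kappa_2\in\RR$. Its Fréchet subdifferential thus satisfies
\begin{align}\label{eq:kappa2}
(\varphi-\varphi')(y-y')\ge\kappa_2\norm{y-y'}{X}^2\qquad\text{for }\varphi\in\partial_Fg(y),\ \varphi'\in\partial_Fg(y').
\end{align}
The differentiable part has the form
\begin{align}\label{eq:f}
f(x)=f_0(x)+\int_\Omega W(Bx)\de z,
\end{align}
where $\Omega\subset\RR^d$ is open and bounded and $B\colon X\to L^2\coloneqq L^2(\Omega,\RR^n)$ is any bounded linear operator, for instance a gradient. The function $f_0$ is continuously differentiable and comes with symmetric forms $H^0_x\in\Lin$. The case $W=0$, $B=0$ is the setting of \cite{PSJinexact}.

The law $W\in C^1(\RR^n)$ has a Lipschitz continuous derivative and is piecewise smooth in the following sense. There are closed sets $P_1,\dots,P_N$ covering $\RR^n$, and functions $W_i$ of class $C^3$ near $P_i$, such that
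\begin{align*}
W'=W_i',\qquad W_i''\ge\mu I,\qquad |W_i''|\le L\qquad\text{on }P_i
\end{align*}
with constants $\mu\in\RR$ and $L\ge0$. We put $W''(\zeta)\coloneqq W_i''(\zeta)$ for the first $i$ with $\zeta\in P_i$, and we call $\Sigma\coloneqq\bigcup_i\partial P_i$ the kink set.

Finally, $x_*$ is a stationary point, i.e., $-f'(x_*)\in\partial_Fg(x_*)$. For all $x$ in a neighborhood $V$ of $x_*$ and all $v\in X$ we assume
\begin{align}\label{eq:kappa1}
H^0_x(v,v)+\mu\norm{Bv}{L^2}^2\ge\kappa_1\norm{v}{X}^2,\qquad\text{where }\kappa\coloneqq\kappa_1+\kappa_2>0.
\end{align}
Semi-smoothness is required of $f_0'$ only:
\begin{align}\label{eq:rho}
\varrho_0(x)\coloneqq\norm{f_0'(x)-f_0'(x_*)-H^0_x(x-x_*)}{X^*}=o\big(\norm{x-x_*}{X}\big).
\end{align}

The paper proceeds as follows. Section~\ref{sec:forms} constructs the forms $H_x$, proves their approximation property and shows that its exponent is optimal. Section~\ref{sec:local} contains the sharp contraction factor and the main result, Theorem~\ref{thm:local}. Section~\ref{sec:global} treats global convergence and the transition to the local phase. Section~\ref{sec:model} applies the results to the model energy of \cite{PSJinexact}, and Section~\ref{sec:concl} lists what remains open.

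\section{Secant Forms and their Properties}\label{sec:forms}

Write $\xi=Bx$ and $\xi_*=Bx_*$. The mean of $W''$ along the segment from $\xi(z)$ to $\xi_*(z)$ would leave no remainder at all, but it involves the unknown $\xi_*$. We replace $\xi_*$ by a field $\hat\xi$ reconstructed from $\xi$. This field need not be closer to $\xi_*$ in $L^2$ than $\xi$ is. What matters is that its error cannot concentrate near the interfaces.

\subsection{Definition via Reconstructed Fields}

For $a,b\in\RR^n$ define the symmetric matrix
\begin{align*}
A(a,b)\coloneqq\int_0^1W''\big(b+t(a-b)\big)\de t .
\end{align*}
The Lipschitz function $t\mapsto W'(b+t(a-b))$ agrees with $t\mapsto W_i'(b+t(a-b))$ on the set where the argument lies in $P_i$. Their derivatives agree almost everywhere on that set. Therefore
\begin{align}\label{eq:secant}
A(a,b)(a-b)=W'(a)-W'(b),\qquad A(a,b)\ge\mu I,\qquad|A(a,b)|\le L .
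\end{align}

The reconstruction has two parameters, a smoothness index $p>1$ and a number $K\ge1$. Let $\ell\coloneqq\lceil p\rceil$ and $c_l\coloneqq(-1)^{l-1}\binom{\ell}{l}$. We write $\BB(z,h)$ for open balls in $\RR^d$, $\BB\coloneqq\BB(0,1)$, and $U(z,h)\coloneqq\Omega\cap\BB(z,h)$. For $z\in\Omega$, a scale $h>0$ and a direction $y\in\BB$, consider the nodes
\begin{align*}
z_l=z_l(y)\coloneqq z+\tfrac l\ell\,hy,\qquad l=1,\dots,\ell .
\end{align*}
Given $\xi\in L^2$, let $Y_i$ be the set of all $y\in\BB$ such that $z_l\in\Omega$ and $\xi(z_l)\in P_i$ for every $l$. We call the index $i$ \emph{visible} if $|Y_i|\ge1/K$. For a visible index we extrapolate to $z$ by
\begin{align*}
E_i\coloneqq\frac1{|Y_i|}\int_{Y_i}\sum_{l=1}^\ell c_l\,\xi(z_l)\de y .
\end{align*}
We set $\mathcal E_h\xi(z)\coloneqq E_i$ for the first visible $i$ that minimizes $\dist(E_i,P_i)$, and $\mathcal E_h\xi(z)\coloneqq0$ if no index is visible. By Fubini's theorem $\mathcal E_h\xi$ is measurable.

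Let $\Pi_t$ be the projection of $\RR^n$ onto the closed ball of radius $t$ around the origin. We combine the scales $h_j\coloneqq2^{-j}/K$ in the uniformly convergent series
\begin{align}\label{eq:recon}
\hat\xi\coloneqq\mathcal E_{h_0}\xi+\sum_{j=1}^\infty\Pi_{Kh_j^p}\big(\mathcal E_{h_j}\xi-\mathcal E_{h_{j-1}}\xi\big).
\end{align}
With $\xi=Bx$, the \emph{secant form} at $x$ is
\begin{align}\label{eq:H}
H_x(v,w)\coloneqq H^0_x(v,w)+\int_\Omega A(\xi,\hat\xi)Bv\cdot Bw\de z .
\end{align}
Its definition does not refer to $x_*$. By \eqref{eq:kappa1} and \eqref{eq:secant} we have $H_x(v,v)\ge\kappa_1\norm vX^2$ for every $x\in V$ and every $K$. Hence \eqref{eq:step} has a unique solution for all $\omega\ge0$.

It remains to say at which solutions this works. A function is of class $C^p$ if its derivatives of order $\ell-1$ are locally Hölder continuous with exponent $p-\ell+1$. The distance to the kink set is measured by
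\begin{align*}
D(z)\coloneqq\min\big\{1,\dist(\xi_*(z),\Sigma)\big\}.
\end{align*}

\begin{definition}\label{def:regular}
Let $m\in\NN$ and $p\ge m\ge1$. A field $\xi_*\in C(\overline\Omega,\RR^n)$ is \emph{$(p,m)$-regular} if there are $\xi_1,\dots,\xi_N\in C^p(\RR^d,\RR^n)$ and $\Lambda\ge1$ such that the following holds for every $z\in\Omega$.
\begin{itemize}
\item[(R1)] For every $i$ with $\dist(\xi_*(z),P_i)\le1/\Lambda$,
\begin{align*}
|\xi_*(z)-\xi_i(z)|\le\Lambda\min\big\{\dist(\xi_*(z),P_i),\ \dist(\xi_i(z),P_i)\big\}.
\end{align*}
\item[(R2)] There are an index $i$ and a ball $G\subset\BB$ of radius $1/\Lambda$ such that $z+ty\in\Omega$ and $\xi_*(z+ty)\in P_i$ for all $y\in G$ and $0\le t\le1/\Lambda$.
\item[(R3)] $\big|\{z'\in U(z,r):D(z')\le t\}\big|\le\Lambda\,t^{1/m}r^{d-1}$ for all $r,t>0$.
\end{itemize}
\end{definition}

By (R1), the field is smooth on each phase $\xi_*^{-1}(P_i)$, and the smooth continuation leaves $P_i$ as it departs from $\xi_*$. The derivative of $\xi_*$ may jump between phases. Condition (R2) is a cone condition, so corners and junctions are allowed. In (R3), $m=1$ describes a transversal crossing of the kink set, and $m>1$ admits contact of finite order. The following situation is the standard one.

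\begin{proposition}\label{prop:transversal}
Let $\Omega$ be a Lipschitz domain, $\phi\in C^1(\RR^n)$, $N=2$, $P_1=\{\phi\le0\}$ and $P_2=\{\phi\ge0\}$. Let $\xi_*\in C(\overline\Omega,\RR^n)$ coincide on $\xi_*^{-1}(P_i)$ with some $\xi_i\in C^p(\RR^d,\RR^n)$, $p>1$. Suppose that $\Gamma\coloneqq\{\phi\circ\xi_*=0\}$ is a compact $C^1$ hypersurface without boundary in $\Omega$, on which $\nabla(\phi\circ\xi_1)\cdot\nabla(\phi\circ\xi_2)>0$. Then $\xi_*$ is $(p,1)$-regular.
\end{proposition}

\begin{proof}
Put $d_\Gamma\coloneqq\min\{1,\dist(\cdot,\Gamma)\}$. On $\Gamma$ we have $\xi_1=\xi_2$, and both functions $\phi\circ\xi_i$ vanish there with non-zero gradients of the same orientation. Near $\Gamma$ they therefore have the same sign, and
\begin{align*}
|\phi\circ\xi_i|\ge c\,d_\Gamma,\qquad|\xi_1-\xi_2|\le C\,d_\Gamma .
\end{align*}
If $\xi_*(z)\in P_i$, then (R1) is trivial. If $\xi_*(z)$ lies outside $P_i$ but close to it, then $z$ is close to $\Gamma$ by compactness. In this case $\xi_i(z)$ lies outside $P_i$ as well. Since $\phi$ is locally Lipschitz, both distances in (R1) are at least $c'd_\Gamma(z)$, which proves (R1). Both phases have Lipschitz boundaries, which gives (R2). Finally, $\Sigma\subset\{\phi=0\}$ implies $D\ge c''d_\Gamma$, and (R3) follows with $m=1$.
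\end{proof}

\subsection{Key Estimates and the Approximation Property}

In this subsection $\xi_*$ is $(p,m)$-regular with $p>m$, and $\xi\in L^2$ is arbitrary. We abbreviate
\begin{align*}
e\coloneqq\xi-\xi_*,\qquad\hat e\coloneqq\hat\xi-\xi_*,\qquad R\coloneqq W'(\xi)-W'(\xi_*)-A(\xi,\hat\xi)\,e .
\end{align*}
The constants $C$, $C_1$ and $K_0$ depend only on $W$, $\Omega$, $p$, $m$, $\Lambda$, the $C^p$ bounds of the $\xi_i$ and the modulus of continuity of $\xi_*$. They do not depend on $\xi$ or $K$. We begin with a pointwise bound for the remainder.

\begin{lemma}\label{lem:pointwise}
We have $|R|\le C\,|\hat e|\min\{1,|e|/D\}$ in $\Omega$, where the minimum is read as $1$ if $D=0$.
\end{lemma}

\begin{proof}
Fix $z\in\Omega$. The identity in \eqref{eq:secant} gives the two representations
\begin{align*}
R=\big[A(\xi,\xi_*)-A(\xi,\hat\xi)\big]e=\big[A(\hat\xi,\xi_*)-A(\xi,\hat\xi)\big]\hat e .
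\end{align*}
The second one shows $|R|\le2L|\hat e|$. Now let $D>0$ and $s\coloneqq\max\{|e|,|\hat e|\}$. Both brackets are bounded by the oscillation of $W''$ on the closed ball of radius $s$ around $\xi_*(z)$. If $s\ge D$, this oscillation is at most $2Ls/D$. If $s<D$, the ball misses $\Sigma$. It is then contained in some $P_i$, with $W''=W_i''$ on all of it, and the oscillation is at most $Cs\le Cs/D$. In both cases
\begin{align*}
|R|\le\frac{Cs}{D}\min\{|e|,|\hat e|\}=\frac{C|e||\hat e|}{D}. &\qedhere
\end{align*}
\end{proof}

We call a scale $h$ \emph{quiet} at $z$ if
\begin{align}\label{eq:quiet}
\int_{U(z,h)}|e|^2\de z'\le h^{2p+d}.
\end{align}
On quiet scales the extrapolation has full accuracy, even on the interfaces.

\begin{lemma}\label{lem:quiet}
There are $K_0$ and $C_1$ with the following property. If $K\ge K_0$ and the scale $h\le1/K$ is quiet at $z\in\Omega$, then $|\mathcal E_h\xi(z)-\xi_*(z)|\le C_1\sqrt K\,h^p$.
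\end{lemma}

\begin{proof}
Extend $e$ by zero. A change of variables in \eqref{eq:quiet} gives
\begin{align}\label{eq:nodes}
\int_\BB|e(z_l)|^2\de y\le\ell^dh^{2p},\qquad l=1,\dots,\ell .
\end{align}

First, consider any visible index $i$. By \eqref{eq:nodes} and the Cauchy--Schwarz inequality, the mean of $|e(z_l)|$ over $Y_i$ is at most $C\sqrt Kh^p$. For $y\in Y_i$ we have $\dist(\xi_*(z_l),P_i)\le|e(z_l)|$. Hence $\dist(\xi_*,P_i)\le CK^{1/2-p}$ at some point of $U(z,h)$. For large $K_0$, uniform continuity of $\xi_*$ then yields $\dist(\xi_*,P_i)\le1/\Lambda$ on all of $U(z,h)$. So the inequality in (R1) holds for this $i$ throughout $U(z,h)$, and
\begin{align*}
|\xi(z_l)-\xi_i(z_l)|\le(1+\Lambda)|e(z_l)|\qquad\text{for }y\in Y_i .
\end{align*}
The expression $\xi_i(z)-\sum_lc_l\xi_i(z_l)$ is a finite difference of order $\ell$. It vanishes for polynomials of degree less than $\ell$, so Taylor's theorem bounds it by $Ch^p$. Altogether,
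\begin{align}\label{eq:visible}
|E_i-\xi_i(z)|\le b\coloneqq C\sqrt K\,h^p\qquad\text{for every visible }i .
\end{align}

Next, let $i_0$ and $G$ be given by (R2), and let $K_0\ge\Lambda$. We claim that $i_0$ is visible. For $y\in G$ all nodes lie in $\Omega$, and $\xi_*(z_l)\in P_{i_0}$. If such a $y$ does not belong to $Y_{i_0}$, then for some $l$ the segment from $\xi_*(z_l)$ to $\xi(z_l)$ meets $\Sigma$, so $|e(z_l)|\ge D(z_l)$. For any $t>0$ this forces $D(z_l)\le t$ or $|e(z_l)|>t$. By (R3), \eqref{eq:nodes} and Chebyshev's inequality,
\begin{align*}
|G\setminus Y_{i_0}|\le C\big(t^{1/m}h^{-1}+t^{-2}h^{2p}\big).
\end{align*}
For $t=h^{(p+m)/2}$ the right-hand side equals $C(h^{(p-m)/(2m)}+h^{p-m})$. Since $p>m$, we get $|Y_{i_0}|\ge|G|/2\ge1/K$ for large $K_0$, as claimed.

Finally, $\xi_*(z)\in P_{i_0}$ and (R1) give $\xi_{i_0}(z)=\xi_*(z)$. Thus $\dist(E_{i_0},P_{i_0})\le b$ by \eqref{eq:visible}. The index $i$ selected in the definition of $\mathcal E_h\xi(z)$ therefore satisfies $\dist(E_i,P_i)\le b$, and so $\dist(\xi_i(z),P_i)\le2b$. Using (R1) once more, we obtain
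\begin{align*}
|E_i-\xi_*(z)|\le|E_i-\xi_i(z)|+|\xi_i(z)-\xi_*(z)|\le(1+2\Lambda)b. &\qedhere
\end{align*}
\end{proof}

From now on we enlarge $K_0$ so that $\sqrt{K_0}\ge(1+2^p)C_1$. The next lemma shows that only a small part of the reconstruction error can sit near the interfaces.

\begin{lemma}\label{lem:cover}
Let $K\ge K_0$, and suppose that $r_e\coloneqq\norm e{L^2}^{2/(2p+d)}\le1/K$. Then for every $\theta>0$,
\begin{align*}
\int_{\{|\hat e|>\theta D\}}|\hat e|^2\de z\le CK^3\Big(\frac{r_e^{\,p-m}}{\theta}\Big)^{1/m}\norm e{L^2}^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $r(z)$ be the largest of the scales $h_j$ that is not quiet at $z$, and put $r(z)\coloneqq0$ if all of them are quiet. Every scale $h\ge r_e$ is quiet at every point. Hence $r(z)\le r_e$, and $h_0$ is quiet. If $j\ge1$ and $h_j>r(z)$, then Lemma~\ref{lem:quiet} gives
\begin{align*}
|\mathcal E_{h_j}\xi(z)-\mathcal E_{h_{j-1}}\xi(z)|\le(1+2^p)C_1\sqrt K\,h_j^p\le Kh_j^p .
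\end{align*}
For these $j$ the projections in \eqref{eq:recon} are inactive, and the sum telescopes. If $r(z)=0$, we conclude $\hat e(z)=0$. Otherwise the telescoped part is $\mathcal E_{2r(z)}\xi(z)$, and the remaining terms contribute at most $2Kr(z)^p$. In both cases
\begin{align}\label{eq:hate}
|\hat e(z)|\le3K\,r(z)^p .
\end{align}

We now select balls as in Vitali's covering lemma. For $j=1,2,\dots$ in turn, choose a maximal family of balls $\BB(z,h_j)$ with $r(z)=h_j$ that are disjoint from each other and from all balls chosen before. Denote the chosen balls by $\BB(z^a,r_a)$. They are disjoint and violate \eqref{eq:quiet}, so
\begin{align}\label{eq:packing}
\sum_ar_a^{2p+d}\le\norm e{L^2}^2 .
\end{align}
Let $|\hat e(z)|>\theta D(z)$. Then $r(z)>0$, and by maximality $\BB(z,r(z))$ meets a chosen ball with $r_a\ge r(z)$. By \eqref{eq:hate} we have $|\hat e(z)|\le3Kr_a^p$, and thus $z$ belongs to
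\begin{align*}
Z_a\coloneqq\big\{z'\in U(z^a,2r_a):D(z')\le3Kr_a^p/\theta\big\}.
\end{align*}
With (R3) it follows that
\begin{align*}
\int_{\{|\hat e|>\theta D\}}|\hat e|^2\de z\le\sum_a(3Kr_a^p)^2|Z_a|\le CK^{2+1/m}\sum_a\Big(\frac{r_a^{p-m}}\theta\Big)^{1/m}r_a^{2p+d}.
\end{align*}
The assertion follows from $r_a\le r_e$ and \eqref{eq:packing}.
\end{proof}

Together, these estimates give Newton differentiability with the same norm on both sides.

\begin{theorem}\label{thm:newton}
Let $\xi_*$ be $(p,m)$-regular with $p>m$, and put
\begin{align}\label{eq:nu}
\nu\coloneqq\frac{2(p-m)}{(2m+1)(2p+d)} .
\end{align}
Then for all $K\ge K_0$ and all $\xi\in L^2$,
\begin{align}\label{eq:newton}
\big\|W'(\xi)-W'(\xi_*)-A(\xi,\hat\xi)(\xi-\xi_*)\big\|_{L^2}\le CK^{2p}\norm{\xi-\xi_*}{L^2}^{1+\nu}.
\end{align}
\end{theorem}

\begin{proof}
We may assume $e\ne0$. Choose $\theta\coloneqq\norm e{L^2}^\nu$, so that $\theta^{2m+1}=r_e^{\,p-m}$. Suppose first that $r_e\le1/K$. By Lemma~\ref{lem:pointwise} we have $|R|\le C\theta|e|$ where $|\hat e|\le\theta D$, and $|R|\le C|\hat e|$ elsewhere. Lemma~\ref{lem:cover} then yields
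\begin{align*}
\norm R{L^2}^2\le C\theta^2\norm e{L^2}^2+CK^3\theta^2\norm e{L^2}^2 ,
\end{align*}
which implies \eqref{eq:newton}. If $r_e>1/K$, then $K^{2p}\theta\ge(Kr_e)^{(p-m)/(2m+1)}\ge1$. In this case \eqref{eq:newton} follows from $|R|\le2L|e|$.
\end{proof}

\begin{remark}\label{rem:finite}
For $r_e\le1/K$ the proof bounds the majorant in Lemma~\ref{lem:pointwise}, which is linear in $|\hat e|$. Stopping the series \eqref{eq:recon} after $J$ terms changes $\hat\xi$ by at most $Kh_J^p$, and so adds at most $CKh_J^p$ to \eqref{eq:newton}. A number of levels that is logarithmic in $1/\norm e{L^2}$ therefore suffices.
\end{remark}

\begin{remark}\label{rem:near}
Smoothness of $\xi_*$ is essential only near the interfaces. Suppose that (R1) holds merely where $D\le1/\Lambda$, and let $r_e\le1/K$. For large $K_0$, Lemmas~\ref{lem:quiet} and~\ref{lem:cover} remain valid on the set $\{D\le1/(2\Lambda)\}$. At the other points some index is still visible at scale $h_0$, since that part of the proof did not use (R1). From $\sum_lc_l=1$, \eqref{eq:nodes} and \eqref{eq:recon} we obtain there $|\hat e|\le C\epsilon_K$. Here $\epsilon_K\coloneqq\vartheta(1/K)+K^{1-p}$, and $\vartheta$ is the modulus of continuity of $\xi_*$. By Lemma~\ref{lem:pointwise}, estimate \eqref{eq:newton} then holds with the additional term $C\epsilon_K\norm e{L^2}$, and $\epsilon_K\to0$ as $K\to\infty$.
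\end{remark}

\subsection{Optimality of the Exponent}

One may ask whether another rule for computing a coefficient field from $\xi$ does better. The constants in \eqref{eq:newton} are uniform over regular fields with common bounds, and in this sense the answer is negative.

\begin{proposition}\label{prop:lower}
Let $\Omega={]-1,1[}^d$, $n=1$ and $W'(\zeta)=\zeta+\max\{\zeta,0\}$, with the two closed half-lines as pieces. Let $m\in\NN$ and $p\ge m\ge1$. There are $c,C>0$ such that for every $\varepsilon\in{]0,1]}$ one can find $\xi\in L^2$ and two fields $\xi^0,\xi^1$ with the following properties. Both fields are $(p,m)$-regular with bounds independent of $\varepsilon$, we have $\norm{\xi-\xi^i}{L^2}\le C\varepsilon$, and
\begin{align*}
\max_{i=0,1}\big\|W'(\xi)-W'(\xi^i)-\tilde A\,(\xi-\xi^i)\big\|_{L^2}\ge c\,\varepsilon^{1+\nu}\qquad\text{for every }\tilde A\in L^\infty(\Omega).
\end{align*}
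\end{proposition}

\begin{proof}
Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le\chi_0\le1/4$ and $\chi=\chi_0>0$ on $[-\frac12,\frac12]^d$. After multiplying $\chi$ by a small constant, we may assume that its $C^m$ norm is as small as we like. Define $r\le1$ by $\varepsilon=r^{p+d/2}$, and put
\begin{align*}
\xi^0(z)\coloneqq z_1^m,\qquad\xi^1(z)\coloneqq z_1^m+r^p\chi(z/r)^m ,
\end{align*}
where $z_1$ now denotes the first coordinate. These fields are bounded in $C^p$ uniformly in $r$. Condition (R1) holds with both continuations equal to the field itself. For even $m$ the fields are non-negative. For odd $m$ they have the signs of $z_1$ and of $z_1+r^{p/m}\chi(z/r)$, and the latter function is uniformly $C^1$-close to $z_1$. In either case (R2) holds uniformly in $r$. Moreover $\partial_1^m\xi^i\ge1/2$. A function $v$ with $v^{(m)}\ge1/2$ on an interval satisfies $|\{|v|\le t\}|\le C_mt^{1/m}$ by the classical sublevel set estimate, cf.\ \cite{CCW}. With Fubini's theorem this gives (R3).

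Now let
\begin{align*}
w\coloneqq\tfrac14r^{(2p+1)/(2m+1)}\le\tfrac r4,\qquad Q\coloneqq{]w,2w[}\times{]-\tfrac r2,\tfrac r2[}^{d-1}.
\end{align*}
Set $\xi\coloneqq-\xi^0$ on $Q$ and $\xi\coloneqq\xi^0$ elsewhere. Then $\norm{\xi-\xi^0}{L^2}^2\le Cw^{2m+1}r^{d-1}\le C\varepsilon^2$, and also $\norm{\xi^1-\xi^0}{L^2}^2\le C\varepsilon^2$.

On $Q$ write $s\coloneqq z_1^m$ and $b\coloneqq\chi_0^mr^p$. Since $p/m\ge(2p+1)/(2m+1)$, we have $b\le w^m\le s$. There $\xi=-s$, $\xi^0=s$ and $\xi^1=s+b$, so the two remainders are
\begin{align*}
R_0=(2\tilde A-3)s,\qquad R_1=(2\tilde A-3)s+(\tilde A-2)b .
\end{align*}
They satisfy $R_1-(1+\frac b{2s})R_0=-\frac b2$, whatever the value of $\tilde A$. Hence $|R_1|+\frac32|R_0|\ge\frac b2$ on $Q$, and
\begin{align*}
\max_i\norm{R_i}{L^2}\ge\tfrac15b\,|Q|^{1/2}=c\,r^{p+d/2}\,r^{(p-m)/(2m+1)}=c\,\varepsilon^{1+\nu}. &\qedhere
\end{align*}
\end{proof}

For $p=m$ we have $\nu=0$, so no rule gives a uniformly small relative remainder. This explains the restriction $p>m$. The lower bound also carries over to the iteration. Take $X=L^2$, $B=\mathrm{id}$, $g=0$, $H^0_x=0$, and a linear $f_0$ for which $\xi^i$ is the solution. For positive $\tilde A$, the exact undamped step from $\xi$ then leaves the error $-R_i/\tilde A$. No uniformly bounded coefficient fields computed from $Bx$ alone can therefore guarantee a higher order uniformly over this class.

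\section{Sharp Contraction Factor and Local Convergence Properties}\label{sec:local}

We turn to damping and inexactness. Their joint effect is described by
\begin{align}\label{eq:q}
q(\omega,\eta)\coloneqq
\begin{cases}
\dfrac{\omega+\kappa\eta}{\omega+\kappa}&\text{if }\eta\le\dfrac{\kappa}{\omega+2\kappa},\\[3mm]
\Big(\eta^2+\dfrac{\omega}{\omega+2\kappa}\Big)^{1/2}&\text{otherwise.}
\end{cases}
\end{align}
Unlike \cite{PSJinexact}, we do not pass through composite gradient mappings. We compare the computed step directly with the exact undamped one.

\begin{lemma}\label{lem:q}
Let $x\in V$ and $\omega,\eta\ge0$, and let $\Delta s(\omega)$ satisfy \eqref{eq:relerror}. Then
\begin{align*}
\norm{\Delta s(\omega)-\Delta x(0)}X\le q(\omega,\eta)\norm{\Delta x(0)}X,\qquad\text{and}\qquad q(\omega,\eta)\le\eta+\frac\omega{\omega+\kappa}.
\end{align*}
\end{lemma}

\begin{proof}
Since $q(0,\eta)=\eta$, we may assume $\omega>0$. Put $w\coloneqq\Delta x(\omega)$ and $v\coloneqq\Delta x(0)-w$. The optimality conditions of \eqref{eq:step} read
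\begin{align*}
-f'(x)-H_x(v+w)\in\partial_Fg(x+v+w),\qquad-f'(x)-H_xw-\omega\riesz w\in\partial_Fg(x+w).
\end{align*}
With \eqref{eq:kappa2} and the lower bound on $H_x$ they imply
\begin{align}\label{eq:resolvent}
\omega\langle v,w\rangle_X\ge\kappa\norm vX^2 .
\end{align}
If $w=0$, then $v=0$ and $\Delta s(\omega)=0$. Otherwise $s\coloneqq\norm vX/\norm wX$ lies in $[0,\omega/\kappa]$. With $\gamma\coloneqq(\omega+2\kappa)/\omega$, the inequalities \eqref{eq:resolvent} and \eqref{eq:relerror} give
\begin{align*}
\norm{\Delta x(0)}X^2\ge(1+\gamma s^2)\norm wX^2,\qquad\norm{\Delta s(\omega)-\Delta x(0)}X\le(s+\eta)\norm wX .
\end{align*}
It remains to maximize $\psi(s)\coloneqq(s+\eta)/\sqrt{1+\gamma s^2}$ on $[0,\omega/\kappa]$. The derivative $\psi'(s)$ has the sign of $1-\gamma\eta s$. If $\eta\le\kappa/(\omega+2\kappa)$, the maximum is $\psi(\omega/\kappa)=(\omega+\kappa\eta)/(\omega+\kappa)$. Otherwise it is $\psi(1/(\gamma\eta))=(\eta^2+1/\gamma)^{1/2}$. In both cases it equals $q(\omega,\eta)$. The second assertion holds because $s/\sqrt{1+\gamma s^2}\le\omega/(\omega+\kappa)$ on this interval.
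\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:local}
Let the standing assumptions hold, and let $Bx_*$ be $(p,m)$-regular with $p>m$. Consider the iteration $x_{k+1}=x_k+\Delta s_k(\omega_k)$ given by \eqref{eq:step} and \eqref{eq:relerror}, with $\omega_k,\eta_k\ge0$ and the forms \eqref{eq:H} for some $K\ge K_0$. Put $q_k\coloneqq q(\omega_k,\eta_k)$. Whenever $x_k\in V$,
\begin{align}\label{eq:main}
\norm{x_{k+1}-x_*}X\le q_k\norm{x_k-x_*}X+\frac{1+q_k}\kappa\Big(\varrho_0(x_k)+CK^{2p}\norm{x_k-x_*}X^{1+\nu}\Big),
\end{align}
where $\nu$ is given by \eqref{eq:nu} and $C$ does not depend on $k$ or $K$. If $\sup_kq_k<1$ and $x_0$ is sufficiently close to $x_*$ in $X$, the following holds.
\begin{itemize}
\item[a)] The iterates converge Q-linearly to $x_*$, with asymptotic factor at most $\limsup_kq_k$.
\item[b)] If $\omega_k\to0$ and $\eta_k\to0$, they converge Q-superlinearly.
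\item[c)] If $\omega_k+\eta_k=O(\norm{x_k-x_*}X^\nu)$ and $\varrho_0(x)=O(\norm{x-x_*}X^{1+\nu})$, they converge with Q-order at least $1+\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
We drop the index $k$. Put $y\coloneqq x+\Delta x(0)$ and $\varphi\coloneqq f'(x)-f'(x_*)-H_x(x-x_*)$. By \eqref{eq:f}, \eqref{eq:H} and Theorem~\ref{thm:newton},
\begin{align}\label{eq:phi}
\norm\varphi{X^*}\le\varrho_0(x)+\|B\|\,\norm R{L^2}\le\varrho_0(x)+CK^{2p}\norm{x-x_*}X^{1+\nu}.
\end{align}
The optimality condition for $y$ can be written as $-f'(x_*)-\varphi-H_x(y-x_*)\in\partial_Fg(y)$. We compare it with $-f'(x_*)\in\partial_Fg(x_*)$ by means of \eqref{eq:kappa2}. This gives $\kappa\norm{y-x_*}X^2\le-\varphi(y-x_*)$, and hence $\norm{y-x_*}X\le\norm\varphi{X^*}/\kappa$. By Lemma~\ref{lem:q},
\begin{align*}
\norm{x+\Delta s(\omega)-x_*}X\le q\norm{y-x}X+\norm{y-x_*}X\le q\norm{x-x_*}X+\frac{1+q}\kappa\norm\varphi{X^*}.
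\end{align*}
Together with \eqref{eq:phi} this proves \eqref{eq:main}.

Now let $\Theta\coloneqq\sup_kq_k<1$. By \eqref{eq:rho} there is a ball around $x_*$, contained in $V$, on which the last term in \eqref{eq:main} is at most $\frac{1-\Theta}2\norm{x_k-x_*}X$. Iterates that start in this ball stay in it and converge to $x_*$. Assertions a) to c) then follow from \eqref{eq:main} and $q_k\le\eta_k+\omega_k/\kappa$.
\end{proof}

\begin{remark}
For $W=0$ and $B=0$ the regularity hypothesis is void and $H_x=H^0_x$. Theorem~\ref{thm:local} then applies under the hypotheses of \cite[Theorem~3.2]{PSJinexact}. Since $\norm{H_x}\Lin+\kappa_2\ge\kappa$, Lemma~\ref{lem:q} shows that $q$ never exceeds \eqref{eq:oldfactor}. Moreover,
\begin{align*}
q(\omega,\eta)<1\quad\Longleftrightarrow\quad\eta^2<\frac{2\kappa}{\omega+2\kappa},
\end{align*}
whereas \eqref{eq:oldfactor} is below one only for $\eta<\kappa/(\omega+\norm{H_x}\Lin+\kappa_2)$. For undamped steps every fixed $\eta<1$ gives the local rate $\eta$, however large the condition number is.
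\end{remark}

As a bound for one step, the factor $q$ cannot be lowered for any values of the parameters.

\begin{proposition}
Let $X=\RR^2$, $f(x)=\frac\kappa2|x|^2$, $g(x)=|x_2|$ and $H_x=\kappa I$, so that $x_*=0$. For all $\omega,\eta\ge0$ there are points $x\ne0$ arbitrarily close to $x_*$ and steps satisfying \eqref{eq:relerror} with $|x+\Delta s(\omega)|=q(\omega,\eta)|x|$.
\end{proposition}

\begin{proof}
We have $\Delta x(0)=-x$. For $\omega=0$ take $\Delta s(0)=-(1-\eta)x$. For $\omega>0$ and $\omega|x_2|\le1$, the vectors in the proof of Lemma~\ref{lem:q} are
\begin{align*}
w=-\Big(\frac{\kappa x_1}{\omega+\kappa},\,x_2\Big),\qquad v=-\Big(\frac{\omega x_1}{\omega+\kappa},\,0\Big).
\end{align*}
They satisfy \eqref{eq:resolvent} with equality. As the direction of $x$ varies, $s=|v|/|w|$ takes every value in $[0,\omega/\kappa]$. Choose the direction for which $s>0$ maximizes $\psi$, and put $\Delta s(\omega)\coloneqq w-\eta|w|\,v/|v|$. All estimates in that proof are then equalities.
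\end{proof}

\section{Global Convergence and Transition to Local Convergence}\label{sec:global}

Theorem~\ref{thm:local} needs a good starting point and a parameter $K$ above an unknown threshold. For strongly convex problems a residual test removes both requirements. Safeguards of this type are standard, cf.\ e.g.\ \cite{MYZZ}. In this section we assume that $V=X$, that $f'$ is Lipschitz continuous with constant $L_f$, and that
\begin{align}\label{eq:monotone}
\big(f'(x)-f'(y)\big)(x-y)\ge\kappa_1\norm{x-y}X^2\qquad\text{for all }x,y\in X .
\end{align}
Then $x_*$ is the unique minimizer of $F$.

Fix $\tau>\max\{-\kappa_2,L_f^2/(2\kappa)\}$, and let
\begin{align*}
T(x)\coloneqq\argmin_{y\in X}\ f'(x)(y-x)+\frac\tau2\norm{y-x}X^2+g(y)
\end{align*}
be the Proximal Gradient map. By \eqref{eq:kappa2} and \eqref{eq:monotone} it has the Lipschitz constant
\begin{align*}
\frac{(\tau^2-2\tau\kappa_1+L_f^2)^{1/2}}{\tau+\kappa_2}<1 ,
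\end{align*}
and its fixed point is $x_*$. As an error indicator we use any number $\varepsilon(x)$ between $\frac12\norm{T(x)-x}X$ and $\frac32\norm{T(x)-x}X$. A step computed with relative error $\frac12$ provides such a number.

\begin{lemma}\label{lem:indicator}
There is $C>0$ with $C^{-1}\norm{x-x_*}X\le\varepsilon(x)\le C\norm{x-x_*}X$ for all $x\in X$.
\end{lemma}

\begin{proof}
Put $v\coloneqq x-x_*$ and $w\coloneqq T(x)-x$. We apply \eqref{eq:kappa2} to $-f'(x)-\tau\riesz w\in\partial_Fg(T(x))$ and $-f'(x_*)\in\partial_Fg(x_*)$. Expanding and using \eqref{eq:monotone}, we get
\begin{align*}
\kappa\norm vX^2+(\tau+\kappa_2)\norm wX^2\le\big(L_f+|\tau+2\kappa_2|\big)\norm vX\norm wX .
\end{align*}
Both coefficients on the left are positive, so each of the two norms bounds the other.
\end{proof}

\begin{algo}\label{alg}
Choose $x_0\in X$. For $k=0,1,\dots$ do the following.
\begin{enumerate}
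\item Put $\varepsilon_k\coloneqq\varepsilon(x_k)$, and stop if $\varepsilon_k=0$.
\item If $\varepsilon_k=\min_{j\le k}\varepsilon_j$, compute a trial point $\tilde x_k\coloneqq x_k+\Delta s_k(\omega_k)$ from \eqref{eq:step}, \eqref{eq:relerror} and \eqref{eq:H}, with
\begin{align*}
\omega_k=\eta_k=\min\{\tfrac12,\varepsilon_k^{1/3}\},\qquad K=K_k\coloneqq\log(3+1/\varepsilon_k).
\end{align*}
\item If a trial point was computed and $\varepsilon(\tilde x_k)\le\varepsilon_k/2$, put $x_{k+1}\coloneqq\tilde x_k$. Otherwise put $x_{k+1}\coloneqq T(x_k)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:global}
Let $Bx_*$ be $(p,m)$-regular with $p>m$. For every $x_0\in X$, Algorithm~\ref{alg} either stops at $x_*$ or converges to $x_*$ Q-superlinearly. In the second case all but finitely many steps are inexact Proximal Newton steps. If moreover $\varrho_0(x)=O(\norm{x-x_*}X^{1+\nu})$, every Q-order below $1+\nu$ is attained.
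\end{theorem}

\begin{proof}
By Lemma~\ref{lem:indicator} the algorithm can stop only at $x_*$. Assume that it does not stop. If $\varepsilon_k$ is small, then $K_k\ge K_0$, and \eqref{eq:main} together with Lemma~\ref{lem:indicator} gives
\begin{align}\label{eq:trial}
\norm{\tilde x_k-x_*}X\le C\big(\varepsilon_k^{1/3}+K_k^{2p}\varepsilon_k^\nu\big)\norm{x_k-x_*}X+C\varrho_0(x_k).
\end{align}
The right-hand side is $o(\varepsilon_k)$ as $\varepsilon_k\to0$. So there is $\bar\varepsilon>0$ such that every trial point computed with $\varepsilon_k\le\bar\varepsilon$ is accepted.

Next we show $\inf_k\varepsilon_k=0$. Each accepted trial point at least halves $\min_{j\le k}\varepsilon_j$, which settles the case of infinitely many acceptances. Otherwise the iterates eventually form an orbit of the contraction $T$ and converge to $x_*$.

At the first index with $\varepsilon_k\le\bar\varepsilon$ the indicator is minimal so far. Hence a trial point is computed and accepted. By induction the same happens at all later indices, and $\varepsilon_k\to0$. The rates follow from \eqref{eq:trial} and $\nu<1/3$.
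\end{proof}

Since $K_k\to\infty$, the same proof gives Q-superlinear convergence under the weaker hypothesis of Remark~\ref{rem:near}. Away from the interfaces, $Bx_*$ then only has to be continuous.

\section{Application to the Model Problem}\label{sec:model}

The model problem of \cite[Section~6]{PSJinexact} is posed in $X=H^1_0(\Omega,\RR^3)$ with $d=3$. We equip $X$ with the norm $\norm{\nabla u}{L^2}$. The problem has the form \eqref{eq:prob}, \eqref{eq:f} with $B=\nabla$ and
\begin{gather}
W(\zeta)=\tfrac12|\zeta|^2+\alpha\max\{|\zeta|-1,0\}^2,\label{eq:law}\\
f_0(u)=\int_\Omega\beta\frac{u_1^3u_2^2u_3}{1+|u|^2}+\rho\cdot u\de z,\qquad g(u)=c\int_\Omega|u|_1\de z .\notag
\end{gather}
For $\alpha>-\frac12$ this law satisfies our assumptions with $P_1=\{|\zeta|\le1\}$, $P_2=\{|\zeta|\ge1\}$, $\mu=\min\{1,1+2\alpha\}$ and $L=\max\{1,1+2\alpha\}$. The third derivatives of the integrand of $f_0$ grow at most linearly, and $H^1$ embeds into $L^4$. Hence $\varrho_0(u)=O(\norm{u-u_*}X^2)$ for $H^0_u=f_0''(u)$. Theorem~\ref{thm:local} thus applies at every solution with regular gradient near which \eqref{eq:kappa1} holds.

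For an explicit instance let $\Omega$ be the unit ball and $\beta=0$, and take the values $c=80$ and $\rho=-100\,(1,1,1)^T$ from \cite{PSJinexact}. Put $r_0\coloneqq\sqrt3/20$ and $a\coloneqq(1,1,1)^T/\sqrt3$. Define $u_*(z)\coloneqq v(|z|)\,a$ by $v(1)=0$ and
\begin{align*}
-v'(r)=\frac r{r_0}\quad\text{for }r\le r_0,\qquad-v'(r)=\frac{r/r_0+2\alpha}{1+2\alpha}\quad\text{for }r\ge r_0 .
\end{align*}
Then $W'(\nabla u_*)=-a\otimes z/r_0$, and so $-\operatorname{div}W'(\nabla u_*)+\rho+c\,(1,1,1)^T=0$. All components of $u_*$ are positive in $\Omega$, so $u_*$ is the minimizer. Proposition~\ref{prop:transversal} with $\phi(\zeta)=|\zeta|^2-1$ shows that $\nabla u_*$ is $(p,1)$-regular for every $p>1$. The assumptions of Section~\ref{sec:global} hold with $\kappa_1=\mu$ and $\kappa_2=0$. Here $\nu=2(p-1)/(6p+9)$, so any Q-order below $4/3$ is reached from every starting point in $H^1_0$ if $p$ is chosen large enough.

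Regular solutions do not depend on symmetry. Let $\Omega$ be any Lipschitz domain and $\beta=c=0$. By Sard's theorem and a rescaling, the functions $u\in C_c^\infty(\Omega,\RR^3)$ for which $1$ is a regular value of $|\nabla u|^2$ are dense in $X$. Their gradients are regular by Proposition~\ref{prop:transversal}. The map from the solution to the load is a homeomorphism of $X$ onto $X^*$. Hence Theorem~\ref{thm:global} applies for a dense set of loads in $X^*$.

Finally we show that the usual coefficient $W''(\xi)$ cannot replace $A(\xi,\hat\xi)$ in Theorem~\ref{thm:local}. Take the scalar version of \eqref{eq:law} and
\begin{align*}
F(u)=\int_0^1W(u')-2u\de z\qquad\text{on }X=\{u\in H^1(0,1):u(0)=0\}.
\end{align*}
The solution satisfies $W'(\xi_*)=\sigma$ with $\sigma(z)\coloneqq2(1-z)$. Thus $\xi_*$ is piecewise affine and crosses the kink transversally at $z=\frac12$, so it is $(p,1)$-regular for every $p>1$. The usual exact undamped iteration acts pointwise on $\xi=u'$. It leaves $\xi_*(z)$ fixed, and where $|\xi|>1$ it maps
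\begin{align*}
\xi\mapsto\frac{\sigma+2\alpha\sgn\xi}{1+2\alpha}.
\end{align*}
Let $S\subset{]\frac34,1[}$ have small positive measure. On $S$ we have $\xi_*=\sigma\in{]0,\frac12[}$. Starting from $\xi_*+2\cdot\mathbf 1_S$, the next error equals $2\alpha(1-\sigma)/(1+2\alpha)$ on $S$. The ratio of consecutive errors is therefore at least $|\alpha|/(2+4\alpha)$, however small $S$ is. So \eqref{eq:main} fails for every $\alpha\ne0$. For $\alpha=-\frac25$, the values $5\sigma+4$ and $5\sigma-4$ on $S$ are mapped to each other. The usual iteration then has a cycle in every neighborhood of the solution, whereas the iteration with the forms \eqref{eq:H} converges locally superlinearly.

\section{Conclusion}\label{sec:concl}

At regular solutions, the missing norm gap can be overcome by the choice of the second order form alone. The inexact Proximal Newton method with secant forms converges superlinearly in the energy space. Its order is optimal among coefficient fields computed from $Bx$, and its contraction factor is optimal as a function of damping and forcing term.

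Two limitations should be kept in mind. First, regularity of the solution is a hypothesis. We have verified it on the ball and for a dense set of loads, but not for the data on the cube used in the experiments of \cite{PSJinexact}, where the interface may meet the boundary. Second, the results are asymptotic. We have not optimized $K_0$ or the other constants, and we have run no numerical experiments. The dyadic structure of \eqref{eq:recon} suggests evaluating it on the grid hierarchy of a multigrid subproblem solver. Whether this pays off on practical meshes remains to be tested.

\end{document}
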